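\documentclass[letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cro}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem*{asu*}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}

\title{Sparse PCA via Integer Programming:\\ A Short Proof of the Statistical Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the integer programming estimator of Behdin and Mazumder for Sparse Principal Component Analysis (SPCA). Its main guarantees are an oracle inequality for the estimation error and exact support recovery from $n\gtrsim s\log p$ samples. We give a short proof of both. Probability is used once, to show that small principal submatrices of the sample covariance are close to their means. The rest is one quadratic inequality evaluated at two points: the oracle coefficients give the error bound, and the least squares fit on the true support gives support recovery. No assumption is strengthened and no rate is weakened. The argument also removes a factor $s$ from the approximation term of the oracle inequality, and it applies to sub-Gaussian data.
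\end{abstract}

\section{Introduction}
In Sparse Principal Component Analysis (SPCA), one looks for a direction of large variance that involves only a few of the $p$ features. A common setting for its theory is the spiked covariance model~\cite{johnstone}, in which the rows of the data matrix $X\in\R^{n\times p}$ satisfy
\begin{equation}\label{model}
X_1,\ldots,X_n\stackrel{\text{iid}}{\sim}\mathcal N(0,G^*),\qquad G^*=I_p+\theta u^*(u^*)^\top .
\end{equation}
Here $\theta\in(0,1]$, and the Principal Component (PC) $u^*$ is a unit vector with $s$ nonzero entries.

Behdin and Mazumder~\cite{BM} estimate $u^*$ by regressing each feature on the others, with all $p$ regressions confined to one common set of at most $s$ features. The resulting integer program can be handled for $p\approx 20{,}000$. They prove an oracle inequality for the regression coefficients (their Theorem~1), deduce an error bound for a matrix from which the PC is read off (Theorem~2), and prove exact support recovery (Theorem~3). This paper gives a simpler proof of all three theorems. We first review the relevant proof techniques and then describe our argument.

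\subsection{Background and Literature Review}
The earlier work that bears on our proof falls into three groups.

\smallskip
\noindent\textbf{Nodewise Analysis:} The proofs in~\cite{BM}, which are the only ones we know for this estimator, treat the regressions one at a time. They use the independence of each Gaussian residual from its regressors, and rest on fourteen auxiliary lemmas. For support recovery they adapt the analysis of best subset selection by Guo, Zhu and Fan~\cite{GZF}. This involves six families of events, Schur complements, the Hanson--Wright inequality for random projections, and three cases for each node.

\smallskip
\noindent\textbf{Comparison with a Feasible Point:} Comparing the objective values of a minimizer and a feasible point is the standard way to analyze $\ell_0$-constrained least squares~\cite{RWY}, and it is also the first step of the oracle inequality in~\cite{BM}. In sparse optimization, the resulting error bounds are commonly written in terms of a restricted gradient~\cite{BRB,YLZ,AS}. Our Lemma~\ref{lem:compare} is an instance of this known principle. The idea of studying variable selection by comparing a global minimizer with the least squares fit on the true support is also known. We take it from Zhang and Zhang~\cite{ZZ}, who treat penalized linear regression.

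\smallskip
\noindent\textbf{Sparse Covariance Concentration:} Uniform control of small submatrices of a Gram matrix is familiar from the restricted isometry property~\cite{CT}, and its proof by nets is standard~\cite{BDDW}. In SPCA it has been used to analyze estimators that maximize the explained variance~\cite{VL,WBS}. Our Lemma~\ref{lem:event} is a bound of this kind, and we include its proof.

\subsection{Outline of Approach and Contributions}
We regard the $p$ regressions as one quadratic function of a matrix. This function depends on the data only through the sample covariance, so a single concentration bound controls both its curvature and its gradient. The main observation concerns support recovery. At the least squares fit on the true support, a competing support that misses $t$ features meets the gradient in at most $t$ rows and $t$ columns. One operator norm bound controls all of these rows and columns. Our contributions are as follows:
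\begin{enumerate}
\item We derive Theorems~1--3 of~\cite{BM} from two elementary lemmas. The only probabilistic result we quote for them is the tail bound of a $\chi^2$ variable.
\item The same lemmas give the guarantees of~\cite{BM} for approximate solutions.
\item We obtain a smaller approximation term in the oracle inequality, and an extension to sub-Gaussian data. Under the conditions for support recovery, we also improve the error bound for the PC by a factor $\sqrt s$.
\end{enumerate}
\textbf{Notation.} Throughout, $p\ge2$, $1\le s\le p$ and $[p]=\{1,\ldots,p\}$. The support of a vector $x$ is $S(x)$, and $\|x\|_0=|S(x)|$. The standard basis vectors are $e_j$. For a matrix $A$, we write $A_{:,j}$ for column $j$ and $A_{T,T}$ for the principal submatrix indexed by $T$. The operator, Frobenius and entrywise $\ell_1$ norms are $\|A\|_{\op}$, $\|A\|_F$ and $\|A\|_1$, and $\langle A,B\rangle=\sum_{i,j}A_{i,j}B_{i,j}$. The symbols $\lesssim,\gtrsim$ hide universal constants. In conditions on $n$, the hidden constant is sufficiently large.

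\section{The Estimator}\label{sec:estimator}
Let $\hat G=X^\top X/n$. Up to the factor $1/n$, the problem proposed in~\cite{BM} is
\begin{equation}\label{problem}
\begin{aligned}
\min_{\beta\in\R^{p\times p},\,z\in\{0,1\}^p}\quad & L(\beta):=\frac1n\|X-X\beta\|_F^2=\langle I-\beta,\ \hat G(I-\beta)\rangle\\
\text{s.t.}\quad & \|z\|_0\le s,\qquad \beta_{i,j}=0\ \text{ unless $i\neq j$ and $i,j\in S(z)$}.
\end{aligned}
\end{equation}
To describe its target, we associate two matrices with any positive definite $G$:
\begin{equation}\label{betadef}
\Lambda(G)=\operatorname{diag}\big(1/(G^{-1})_{j,j}\big),\qquad \beta(G)=I-G^{-1}\Lambda(G).
\end{equation}
They hold the residual variances and the coefficients of the nodewise regressions under covariance $G$. By definition, $\beta(G)$ has zero diagonal and $G(I-\beta(G))=\Lambda(G)$ is diagonal. The diagonal entries of $\Lambda(G)$ lie between $\lambda_{\min}(G)$ and $\lambda_{\max}(G)$.

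If $G=I+\theta uu^\top$ with $\|u\|_2=1$, then $G^{-1}=I-\frac{\theta}{1+\theta}uu^\top$, and hence
\begin{equation}\label{spiked}
\beta(G)_{i,j}=\frac{\theta u_iu_j}{1+\theta-\theta u_j^2}\quad(i\ne j),\qquad \|\beta(G)\|_F\le\|uu^\top\|_F=1 .
\end{equation}
In this case $\beta(G)$ vanishes outside $S(u)\times S(u)$, and $\Lambda(G)_{j,j}=1$ for $j\notin S(u)$.

We put $\beta^*=\beta(G^*)$, $\Lambda^*=\Lambda(G^*)$ and $E=\hat G-G^*$. The gradient of $L$ at $\beta$ is $-2\hat G(I-\beta)$, and
\begin{equation}\label{identity}
\hat G(I-\beta)=\Lambda^*+G^*(\beta^*-\beta)+E(I-\beta).
\end{equation}
The three terms are a diagonal matrix, a bias and a noise. The first plays no role, because feasible matrices have zero diagonal.

\section{Statistical Properties}\label{sec:results}
Unless model~\eqref{model} is specified, the rows of $X$ are iid $\mathcal N(0,G^*)$ for a general positive definite $G^*$. Theorems~\ref{thm1}--\ref{thm3} and Corollary~\ref{cor1} carry the same numbers as their counterparts in~\cite{BM}.

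\smallskip
\noindent\textbf{Notation:} Let $\tilde G=I+\theta\tilde u\tilde u^\top$ with $\|\tilde u\|_2=1$ and $\|\tilde u\|_0\le s$, and put $\tilde\beta=\beta(\tilde G)$ and $\tilde\Lambda=\Lambda(\tilde G)$. In~\cite{BM}, $\tilde G$ is a closest such matrix to $G^*$, but any choice is allowed here. Define
\begin{equation}\label{event}
\delta=48\sqrt{\frac{s\log(ep/s)}{n}},\qquad
\CE=\big\{\|E_{T,T}\|_{\op}\le\delta\ \text{ for all $T\subseteq[p]$ with $|T|\le2s$}\big\}.
\end{equation}
Since $\delta\lesssim\sqrt{(s/n)\log p}$, the condition $n\gtrsim s\log p$ implies $\delta\le1/2$. Below, \emph{with high probability} always means on the single event $\CE$. Under the hypotheses of each result, Lemma~\ref{lem:event} gives
\[
\p(\CE^c)\le(ep/s)^{-10s}\le\min\{p^{-10},(p/s)^{-10s}\},
\]
which is smaller than the failure probabilities in~\cite{BM}.

\begin{asu*} We use the following conditions from~\cite{BM}.
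\begin{enumerate}[leftmargin=*,label=\textbf{(A\arabic*)}]
\item\label{A1} $\lambda_{\max}(G^*)\le2$, and $\lambda_{\min}(G^*_{T,T})\ge1$ whenever $1\le|T|\le2s$.
\item\label{A2} $\|\tilde\beta-\beta^*\|_1\le1$.
\item\label{A3} $\|\tilde\beta-\beta^*\|_1\lesssim(s/n)\log(p/s)$ and $\|\tilde\Lambda-\Lambda^*\|_F^2\lesssim(s^2/n)\log(p/s)$.
\item\label{A4} $|\tilde\beta_{i,j}|>c_{\min}\sqrt{(s/n)\log p}$ for distinct $i,j\in S(\tilde u)$, where $c_{\min}$ is a sufficiently large constant.
\end{enumerate}
\end{asu*}
Model~\eqref{model} satisfies~\ref{A1}--\ref{A3} with $\tilde G=G^*$. We begin with the oracle inequality (proved in Appendix~\ref{app:thm1}).

\begin{thm}\label{thm1}
Suppose~\ref{A1} holds and $\delta\le1/2$. With high probability, every optimal solution $(\hat\beta,\hat z)$ of Problem~\eqref{problem} satisfies
\begin{equation}\label{oracle}
\|\hat\beta-\beta^*\|_F\le7\sqrt s\,\delta+9\|\tilde\beta-\beta^*\|_F .
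\end{equation}
In particular, if~\ref{A2} holds and $s\le p/5$, then
\begin{equation}\label{oracle2}
\|\hat\beta-\beta^*\|_F^2\lesssim\frac{s^2\log(p/s)}{n}+\|\tilde\beta-\beta^*\|_1 .
\end{equation}
\end{thm}
Theorem~1 of~\cite{BM} is~\eqref{oracle2} with the last term multiplied by $s$.

The PC is recovered from $B^*=\beta^*+\Lambda^*-I=(I-(G^*)^{-1})\Lambda^*$. Under model~\eqref{model}, this matrix has rank one and left singular vector $u^*$. For general $G^*$, we let $u^*$ denote its leading left singular vector. The estimate of $B^*$ is $\hat B=\hat\beta+\hat\Lambda-I$, where $\hat\Lambda$ is diagonal with
\[
\hat\Lambda_{j,j}=\begin{cases}\frac1n\|X(e_j-\hat\beta_{:,j})\|_2^2&\text{if }\hat z_j=1,\\ 1&\text{if }\hat z_j=0.\end{cases}
\]
The estimated PC $\hat u$ is a leading left singular vector of $\hat B$. The next two results are proved in Appendix~\ref{app:thm2}.

\begin{thm}\label{thm2}
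Suppose~\ref{A1}--\ref{A4} hold, $2\le\|\tilde u\|_0=s\le p/5$ and $n\gtrsim s^2\log p$. With high probability, every optimal solution satisfies (i) $S(\hat z)=S(\tilde u)$ and (ii) $\|\hat B-B^*\|_F^2\lesssim(s^2/n)\log(p/s)$.
\end{thm}

\begin{cro}\label{cor1}
In the setting of Theorem~\ref{thm2}, suppose the two largest singular values of $B^*$ satisfy $\sigma_1(B^*)-\sigma_2(B^*)\gtrsim\theta$. Then $|\sin\angle(\hat u,u^*)|\lesssim\theta^{-1}\sqrt{(s^2/n)\log(p/s)}$ with high probability.
\end{cro}

\subsection{Support recovery in the spiked model}
Under model~\eqref{model}, we measure the signal by the shortest active column of $\beta^*$:
\[
b=\min_{j\in S(u^*)}\|\beta^*_{:,j}\|_2 .
\]
\begin{thm}\label{thm3}
Suppose model~\eqref{model} holds with $\|u^*\|_0=s\ge2$, and $b\ge35\delta$. With high probability, every optimal solution of Problem~\eqref{problem} has $S(\hat z)=S(u^*)$. For a sufficiently large universal constant $\eta$, each of the following conditions implies $b\ge35\delta$:
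\begin{enumerate}[leftmargin=*,label=\textbf{(S\arabic*)}]
\item\label{S1} $|\beta^*_{i,j}|>\sqrt{(2\eta/n)\log p}$ for all distinct $i,j\in S(u^*)$.
\item\label{S2} $\|\beta^*_{:,j}\|_2^2>(\eta s/n)\log p$ for all $j\in S(u^*)$.
\end{enumerate}
\end{thm}
No separate condition on $n$ is needed, since $b\le1$ by~\eqref{spiked} and so $\delta\le1/35$. The proof is in Appendix~\ref{app:thm3}, and its plan is as follows. Let $\beta^\circ$ be the least squares fit on the true support, and suppose $\hat z$ misses $t$ true features. Each missed feature removes a whole column of $\beta^\circ$, whereas the gradient at $\beta^\circ$ is confined to at most $2t$ short rows and columns. This gives
\[
t(b-5\delta)^2\le\|\hat\beta-\beta^\circ\|_F^2\le800\,t\delta^2,
\]
which forces $t=0$. The proof also identifies $\hat\beta$, with the following consequence (see Appendix~\ref{app:other}).

\begin{cro}\label{cor2}
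In the setting of Theorem~\ref{thm3}, $|\sin\angle(\hat u,u^*)|\lesssim\theta^{-1}\sqrt{(s/n)\log(ep/s)}$ with high probability.
\end{cro}

\begin{rmk}
Our statements spell out some conventions used in the proofs of~\cite{BM}: the constants $c_{\min}$ and $\eta$ are large, the signal conditions concern off-diagonal entries, Theorem~\ref{thm2} inherits $s\le p/5$ and has $\|\tilde u\|_0=s$, and the support claims have $s\ge2$. The last two are necessary. An optimal $\hat z$ can always be padded to size $s$, and for $s=1$ the only feasible $\beta$ is zero.
\end{rmk}

\subsection{Comparison with prior work}
An error bound yields support recovery as soon as the error is below the smallest signal; see~\cite{AS} and Theorem~\ref{thm2}(i). This route does not give Theorem~\ref{thm3}, because~\eqref{oracle} would require $b\gtrsim\sqrt s\,\delta$. The extra $\sqrt s$ comes from noise inside the true block $S(u^*)\times S(u^*)$. In~\cite{BM}, this noise is cancelled node by node, through differences of projection matrices. In our proof, the normal equations of $\beta^\circ$ cancel it all at once.

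Corollary~\ref{cor2} matches the rate known for variance maximization under a cardinality constraint~\cite{VL}. Unlike that result, it requires a signal condition.

Guarantees for non-Gaussian data are left open in~\cite{BM}. Our proofs use the distribution only to bound $\p(\CE^c)$. They therefore extend to sub-Gaussian rows, with $\beta^*$ still defined by~\eqref{betadef}; see Remark~\ref{rmk:subg}.

\subsection{Guarantees for approximate solutions}
A solver that is stopped early returns a feasible point and a lower bound on the optimal value. The gap between them enters our bounds as follows (see Appendix~\ref{app:other}).

\begin{pro}\label{pro1}
Let $(\hat\beta,\hat z)$ be feasible for Problem~\eqref{problem}. Let $\mathrm{UB}=nL(\hat\beta)$, let $\mathrm{LB}$ be a lower bound on $nL$ over the feasible set, and put $\gamma=(\mathrm{UB}-\mathrm{LB})/n$. With high probability:
\begin{enumerate}[label=(\roman*)]
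\item Under~\ref{A1} and $\delta\le1/2$, the bound~\eqref{oracle} holds with $2\sqrt\gamma$ added to its right side.
\item Under the hypotheses of Theorem~\ref{thm3}, $|S(u^*)\setminus S(\hat z)|\le49\gamma/b^2$.
\end{enumerate}
\end{pro}
This contains Propositions~1 and~2 of~\cite{BM}. For the first, $\mathrm{LB}\le nL(0)\le5np/2$ on $\CE$, so $\gamma\lesssim p(\mathrm{UB}-\mathrm{LB})/\mathrm{LB}$ when $\mathrm{LB}>0$. For the second, either of~\ref{S1} and~\ref{S2} gives $\gamma/b^2\lesssim(\mathrm{UB}-\mathrm{LB})/(s\log p)$.

\section{Conclusion}
The estimation and support recovery guarantees for the estimator of Behdin and Mazumder are deterministic consequences of one bound on the sample covariance. They follow from the same quadratic inequality, applied at two different feasible points. We have not determined whether the rate of Corollary~\ref{cor2} holds for this estimator without a signal condition.

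\begin{thebibliography}{99}
\bibitem{AS} K.~Axiotis and M.~Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571, 2020.
\bibitem{BRB} S.~Bahmani, B.~Raj, and P.~Boufounos. Greedy sparsity-constrained optimization. \emph{Journal of Machine Learning Research}, 14:807--841, 2013.
\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constructive Approximation}, 28:253--263, 2008.
\bibitem{BM} K.~Behdin and R.~Mazumder. Sparse PCA: A new scalable estimator based on integer programming. arXiv:2109.11142, 2021.
\bibitem{CT} E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Transactions on Information Theory}, 51:4203--4215, 2005.
\bibitem{GZF} Y.~Guo, Z.~Zhu, and J.~Fan. Best subset selection is robust against design dependence. arXiv:2007.01478, 2020.
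\bibitem{johnstone} I.~M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. \emph{Annals of Statistics}, 29:295--327, 2001.
\bibitem{RWY} G.~Raskutti, M.~J. Wainwright, and B.~Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Transactions on Information Theory}, 57:6976--6994, 2011.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{VL} V.~Q. Vu and J.~Lei. Minimax rates of estimation for sparse PCA in high dimensions. In \emph{AISTATS}, 2012. arXiv:1202.0786.
\bibitem{wainwright} M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.
\bibitem{WBS} T.~Wang, Q.~Berthet, and R.~J. Samworth. Statistical and computational trade-offs in estimation of sparse principal components. \emph{Annals of Statistics}, 44:1896--1930, 2016.
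\bibitem{wedin} P.-\AA. Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 12:99--111, 1972.
\bibitem{YLZ} X.-T. Yuan, P.~Li, and T.~Zhang. Gradient hard thresholding pursuit for sparsity-constrained optimization. arXiv:1311.5750, 2013.
\bibitem{ZZ} C.-H. Zhang and T.~Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statistical Science}, 27:576--593, 2012.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\numberwithin{lem}{section}

\section*{Proofs and Technical Details}

\section{Proofs of Theorems~\ref{thm1} and~\ref{thm2}}
\subsection{Two lemmas}
The first lemma contains all of the probability in the paper.

\begin{lem}\label{lem:event}
If $\lambda_{\max}(G^*)\le2$ and $\delta\le1/2$, then $\p(\CE^c)\le(ep/s)^{-10s}$.
\end{lem}
\begin{proof}
Let $m=\min(2s,p)$ and $\ell=s\log(ep/s)\ge s$. It suffices to treat sets $T$ of size $m$. For each such set, take a maximal $\frac14$-separated set $V_T$ of unit vectors supported in $T$. Comparing volumes gives $|V_T|\le9^m$. Moving a unit vector $v$ supported in $T$ to its nearest point in $V_T$ changes $v^\top Ev$ by at most $\frac12\|E_{T,T}\|_{\op}$. Hence $\|E_{T,T}\|_{\op}\le2\max_{v\in V_T}|v^\top Ev|$. Altogether, the sets $V_T$ contain at most $\binom pm9^m\le(9ep/s)^{2s}\le e^{7\ell}$ vectors.

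For a fixed unit vector $v$, the variable $v^\top Ev$ has the law of $(v^\top G^*v)(\chi_n^2/n-1)$, and $v^\top G^*v\le2$. The bound $\p(|\chi^2_n/n-1|\ge x)\le2e^{-nx^2/8}$ for $0<x<1$ \cite[Example~2.11]{wainwright} gives
\begin{equation}\label{tail}
\p(|v^\top Ev|>\delta/2)\le2e^{-n\delta^2/128}=2e^{-18\ell}.
\end{equation}
A union bound yields $\p(\CE^c)\le2e^{-11\ell}\le e^{-10\ell}$.
\end{proof}

\begin{rmk}\label{rmk:subg}
Suppose the rows are iid and centered with covariance $G^*$, and $\mathbb E\exp((v^\top X_1)^2/K^2)\le2$ for all unit $v$. Bernstein's inequality~\cite[Theorem~2.8.1]{vershynin} bounds the probability in~\eqref{tail} by $2e^{-c_Kn\delta^2}$ for $\delta\le1/2$, where $c_K>0$ depends only on $K$. All our results then hold with $48$ in~\eqref{event} replaced by $\sqrt{18/c_K}$, and with the unspecified constants depending on $K$.
\end{rmk}

From now on we assume~\ref{A1} and $\delta\le1/2$, and we work on $\CE$. Thus
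\begin{equation}\label{cond}
\tfrac12I\preceq\hat G_{T,T}\preceq\tfrac52I\qquad\text{whenever }|T|\le2s .
\end{equation}
Let $R_T(\beta)$ be the Frobenius norm of the off-diagonal part of $[\hat G(I-\beta)]_{T,T}$.

\begin{lem}\label{lem:compare}
Let $(\beta,z)$ and $(\hat\beta,\hat z)$ be feasible for Problem~\eqref{problem}, and let $T=S(z)\cup S(\hat z)$. Then
\[
\|\hat\beta-\beta\|_F^2\le16R_T(\beta)^2+4\big(L(\hat\beta)-L(\beta)\big).
\]
In particular, $\|\hat\beta-\beta\|_F\le4R_T(\beta)$ if $(\hat\beta,\hat z)$ is optimal.
\end{lem}
\begin{proof}
The matrix $D=\hat\beta-\beta$ has zero diagonal and vanishes outside $T\times T$. By~\eqref{cond} and the Cauchy--Schwarz inequality,
\begin{align*}
L(\hat\beta)-L(\beta)&=\langle D,\hat GD\rangle-2\langle D,\hat G(I-\beta)\rangle\\
&\ge\tfrac12\|D\|_F^2-2R_T(\beta)\|D\|_F\ \ge\ \tfrac14\|D\|_F^2-4R_T(\beta)^2.\qedhere
\end{align*}
\end{proof}

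\subsection{Proof of Theorem~\ref{thm1}}\label{app:thm1}
\begin{proof}
The matrix $\tilde\beta$ is feasible with support set $S(\tilde u)$. Let $T=S(\tilde u)\cup S(\hat z)$. Since $\tilde\beta$ vanishes outside $T\times T$, we have $[E(I-\tilde\beta)]_{T,T}=E_{T,T}(I-\tilde\beta)_{T,T}$. By~\eqref{spiked}, $\|(I-\tilde\beta)_{T,T}\|_F^2=|T|+\|\tilde\beta\|_F^2\le3s$. So~\eqref{identity} gives
\begin{equation}\label{R1}
R_T(\tilde\beta)\le2\|\tilde\beta-\beta^*\|_F+\sqrt{3s}\,\delta .
\end{equation}
Lemma~\ref{lem:compare} and the triangle inequality now give~\eqref{oracle}, as $4\sqrt3<7$. For~\eqref{oracle2}, note that $\log(ep/s)\le2\log(p/s)$ when $s\le p/5$, and that $\|\tilde\beta-\beta^*\|_F^2\le\|\tilde\beta-\beta^*\|_1$ under~\ref{A2}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm2} and Corollary~\ref{cor1}}\label{app:thm2}
\begin{proof}[\bf Proof of Theorem~\ref{thm2}]
Let $\rho^2=(s^2/n)\log(p/s)$, so that $s\delta^2\lesssim\rho^2\lesssim1$. By~\ref{A2} and~\ref{A3}, $\|\tilde\beta-\beta^*\|_F\lesssim\rho$. Theorem~\ref{thm1} then gives
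\begin{equation}\label{rho}
\|\hat\beta-\beta^*\|_F+\|\hat\beta-\tilde\beta\|_F\lesssim\rho .
\end{equation}
\textbf{Part i)} If some $j\in S(\tilde u)$ has $\hat z_j=0$, then $\hat\beta_{:,j}=0$, and~\ref{A4} gives
\[
\|\hat\beta-\tilde\beta\|_F^2\ge(s-1)c_{\min}^2(s/n)\log p\ge c_{\min}^2\rho^2/2 .
\]
This contradicts~\eqref{rho} for large $c_{\min}$. So $S(\tilde u)\subseteq S(\hat z)$, and equality follows from $\|\hat z\|_0\le s=\|\tilde u\|_0$.

\smallskip
\noindent\textbf{Part ii)} For $j\in S(\hat z)$, put $a=e_j-\hat\beta_{:,j}$ and $d=\hat\beta_{:,j}-\beta^*_{:,j}$. Since $G^*(a+d)=\Lambda^*_{j,j}e_j$, $a_j=1$ and $d_j=0$, we have $a^\top G^*a-d^\top G^*d=(a-d)^\top G^*(a+d)=\Lambda^*_{j,j}$. The vector $a$ is supported in $S(\hat z)$, and $\|a\|_2\lesssim1$ by~\eqref{spiked} and~\eqref{rho}. As $\hat\Lambda_{j,j}=a^\top\hat Ga$,
\[
|\hat\Lambda_{j,j}-\Lambda^*_{j,j}|=|a^\top Ea+d^\top G^*d|\lesssim\delta+\|d\|_2^2 .
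\]
For $j\notin S(\hat z)$, part~i) gives $\hat\Lambda_{j,j}=1=\tilde\Lambda_{j,j}$. Summing the squares and using~\ref{A3},
\[
\|\hat B-B^*\|_F^2\lesssim\|\hat\beta-\beta^*\|_F^2+s\delta^2+\|\hat\beta-\beta^*\|_F^4+\|\tilde\Lambda-\Lambda^*\|_F^2\lesssim\rho^2.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor1}]
We use a standard form of Wedin's theorem~\cite{wedin}. If $v,v'$ are leading left singular vectors of matrices $A,A'$ of the same size, and $\sigma_1(A)>\sigma_2(A)$, then
\begin{equation}\label{wedin}
|\sin\angle(v',v)|\lesssim\frac{\|A'-A\|_{\op}}{\sigma_1(A)-\sigma_2(A)} .
\end{equation}
Take $A=B^*$ and $A'=\hat B$, and apply Theorem~\ref{thm2}(ii).
\end{proof}

\section{Proof of Theorem~\ref{thm3}}\label{app:thm3}
\begin{proof}
Condition~\ref{S1} implies~\ref{S2} because $2(s-1)\ge s$. For large $\eta$, \ref{S2} implies $b\ge35\delta$ because $\delta^2\lesssim(s/n)\log p$. So assume $b\ge35\delta$. Let $S=S(u^*)$, $T=S\cup S(\hat z)$ and $t=|S\setminus S(\hat z)|$. Since $\|\hat z\|_0\le|S|$, we have $|T\setminus S|\le t$, and it suffices to show $t=0$.

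Let $\beta^\circ$ equal $\beta(\hat G_{S,S})$ on $S\times S$ and zero elsewhere. It is feasible with support set $S$. By~\eqref{betadef} and~\eqref{cond}, $\|I-\beta^\circ\|_{\op}\le2\cdot\frac52=5$. Hence $W=E_{T,T}(I-\beta^\circ)_{T,T}$ has operator norm at most $5\delta$, so each of its rows and columns has length at most $5\delta$. For distinct $i,j\in T$, identity~\eqref{identity} reads
\begin{equation}\label{key}
[\hat G(I-\beta^\circ)]_{i,j}=[G^*(\beta^*-\beta^\circ)]_{i,j}+W_{i,j}.
\end{equation}

\emph{Inside $S\times S$, the left side of~\eqref{key} is zero}, because $\hat G_{S,S}(I-\beta(\hat G_{S,S}))$ is diagonal. For $j\in S$, the vector $d=\beta^\circ_{:,j}-\beta^*_{:,j}$ is supported in $S\setminus\{j\}$, so
\[
\|d\|_2^2\le d^\top G^*d=\sum_{i\in S\setminus\{j\}}d_iW_{i,j}\le5\delta\|d\|_2 .
\]
Thus $\|\beta^\circ_{:,j}\|_2\ge b-5\delta$ for all $j\in S$. The matrix $\hat\beta$ vanishes on the $t$ columns indexed by $S\setminus S(\hat z)$, and so
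\begin{equation}\label{lower}
\|\hat\beta-\beta^\circ\|_F^2\ge t(b-5\delta)^2 .
\end{equation}

\emph{Outside $S\times S$, the first term on the right of~\eqref{key} is zero}, because $\beta^*-\beta^\circ$ and $G^*-I$ both vanish there. These entries lie in the rows and columns indexed by $T\setminus S$, and there are at most $t$ of each. Therefore
\begin{equation}\label{R2}
R_T(\beta^\circ)^2\le2t(5\delta)^2=50\,t\delta^2 .
\end{equation}

By~\eqref{lower}, \eqref{R2} and Lemma~\ref{lem:compare}, $900\,t\delta^2\le\|\hat\beta-\beta^\circ\|_F^2\le800\,t\delta^2$. Hence $t=0$ and $\hat\beta=\beta^\circ$.
\end{proof}

\section{Proofs of the remaining results}\label{app:other}
\begin{proof}[\bf Proof of Corollary~\ref{cor2}]
By Appendix~\ref{app:thm3}, $S(\hat z)=S$ and $\hat\beta=\beta^\circ$. So $\hat\Lambda_{S,S}=\Lambda^\circ:=\Lambda(\hat G_{S,S})$, and $\hat B$ vanishes outside the block $\hat B_{S,S}=(I-(\hat G_{S,S})^{-1})\Lambda^\circ$. Consider
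\[
A=\big(I-(G^*_{S,S})^{-1}\big)\Lambda^\circ=\frac{\theta}{1+\theta}\,u^*_S(\Lambda^\circ u^*_S)^\top .
\]
This matrix has rank one and left singular vector $u_S^*$, and $\sigma_1(A)\ge\theta/4$ because $\Lambda^\circ\succeq\frac12I$. The difference $\hat B_{S,S}-A=(G^*_{S,S})^{-1}E_{S,S}(\hat G_{S,S})^{-1}\Lambda^\circ$ has operator norm at most $5\delta$. Now~\eqref{wedin} gives $|\sin\angle(\hat u,u^*)|\lesssim\delta/\theta$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pro1}]
The bounds~\eqref{R1}, \eqref{lower} and~\eqref{R2} use only the feasibility of $(\hat\beta,\hat z)$. Moreover, $L(\hat\beta)-L(\beta)\le\gamma$ for every feasible $\beta$. Lemma~\ref{lem:compare} at $\tilde\beta$ gives $\|\hat\beta-\tilde\beta\|_F\le4R_T(\tilde\beta)+2\sqrt\gamma$, which with~\eqref{R1} proves~(i). At $\beta^\circ$, using $\delta\le b/35$, it gives
\[
4\gamma\ge t\big((b-5\delta)^2-800\,\delta^2\big)\ge\frac{4tb^2}{49},
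\]
which proves~(ii).
\end{proof}

\end{document}
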